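# Sharp Correlation-Aware Guarantees for Distributionally Robust Multimodal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multimodal learning when each of $K$ modalities may shift within its own $\chi^2$ budget $\rho_k$ while the copula joining them stays fixed. For Gaussian copulas we prove a sharp, dimension-free hypercontractive inequality. A predictor with nominal risk $\delta$ has worst-case risk at most $\prod_k(1+\rho_k)^C\delta^\theta$ for every $\theta<1/(2\Gamma)$. Here $\Gamma\ge1$ is an explicit function of the correlation matrix, $C$ does not depend on $K$, and no exponent above $1/(2\Gamma)$ is possible. Consequently, the minimax sample complexity of robust realizable learning in VC dimension $d$ is $d\,\varepsilon^{-2\Gamma+o(1)}$, against $d\,\varepsilon^{-2}$ for a joint $\chi^2$ ball. Cross-modal correlation therefore changes the exponent of the learning rate. The results hold for all Cressie–Read divergences of order above one, and we also determine the exponent for every copula with regular tails.

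## 1 Introduction

The data sources of a multimodal system often drift separately. A hospital may replace a scanner or recalibrate an assay while the dependence between imaging and laboratory findings stays much the same. Yang and Ma [1] model this by giving each modality its own divergence budget and keeping the copula fixed. They ask how the budgets combine, how correlation enters the risk bounds, and whether the resulting distributionally robust optimization (DRO) problem differs fundamentally from DRO after early fusion. Their analysis replaces the modality-wise ambiguity set by a joint $\chi^2$ ball, through an approximate expansion. This leaves the three questions open for the model itself.

Joint divergence balls are well understood [2, 3]. In particular, Aigner-Horev, Rosenberg and Weiss [4] show that their realizable sample complexity is of order $d/\varepsilon^2$ in the $\chi^2$ case. Transfer exponents convert source rates into target rates once the exponent is known [5]. Explicit transfer inequalities exist for special function classes, such as additive models [6] and low-degree polynomials [7]. Holzman, Moran and Shlimovich [8] exploit product structure for uniform estimation without shift. The closest analytic results are Nelson's hypercontractivity [9] and its extension to correlated Gaussian vectors by Chen, Dafnis and Paouris [10]. These control products of one-variable functions, and the likelihood ratio of a shared-copula shift is generally not such a product.

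Our main contribution is an inequality for the shared-copula ambiguity set itself. It applies to every bounded loss, has the optimal exponent, and has a constant independent of the number of modalities. From it we obtain minimax upper and lower bounds with matching exponents. We also show that under a Gaussian copula with any nonzero correlation, no joint $\chi^2$ ball contains the ambiguity set.

Section 2 describes the model and compares it with early fusion. Section 3 states the inequality and the risk bounds. Section 4 evaluates the exponents, and Section 5 concludes. All proofs are in the appendices.

## 2 A Framework for Modality-Wise Shift

### 2.1 Problem Setup and Formulation

As in [1], each modality has a one-dimensional embedding. The vector $Z=(Z_1,\dots,Z_K)$ of embeddings has nominal law $P$, with arbitrary continuous marginals $P_k$. The conditional law of the target given $Z$ does not shift. A predictor with loss in $[0,1]$ therefore enters only through its conditional expected loss $\ell:\mathbb R^K\to[0,1]$.

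Fix $p\in(1,\infty)$ and put $s=p/(p-1)$.

**Assumption 1 (Shared copula).** Given budgets $\rho_k>0$, the ambiguity set $\mathcal U$ consists of all laws $Q$ with the same copula as $P$ whose marginals have densities $w_k=dQ_k/dP_k$ satisfying $\mathbb E_{P_k}w_k^p\le1+\rho_k$.

For $p=s=2$ this is the constraint $\chi^2(Q_k\|P_k)\le\rho_k$ of [1]. Other values of $p$ give the Cressie–Read divergences. The worst-case risk and the total budget are
$$
r(\ell)=\sup_{Q\in\mathcal U}\mathbb E_Q\ell,\qquad B=\sum_k b_k,\qquad b_k=\log(1+\rho_k).
$$

**Assumption 2 (Gaussian dependence).** The copula is that of $N(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix with inverse $\Theta$.

Let $v_S$ denote the vector $v$ with its coordinates outside $S$ set to zero. Our bounds depend on $\Sigma$ through the index
$$
\Gamma=\max_{S\subseteq\{1,\dots,K\}}\ \max_{v\ne0}\ \frac{v_S^\top\Theta v_S+|v_{S^c}|^2}{v^\top\Theta v}.\tag{1}
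$$
It satisfies $\lambda_{\max}(\Sigma)\le\Gamma\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Thus $\Gamma=1$ exactly when the modalities are independent, and $\Gamma$ stays bounded for well-conditioned matrices of any size.

### 2.2 Why Not a Joint Divergence Ball?

Early fusion would protect against these shifts with one sufficiently large $\chi^2$ ball around $P$. No radius is large enough.

**Proposition 1.** Under Assumptions 1 and 2 with $p=2$ and $\Sigma\ne I$, we have $\sup_{Q\in\mathcal U}\chi^2(Q\|P)=\infty$, however small the budgets are.

Lemma 1 of [1] proposes the radius $\sum_k\rho_k+2\sum_{i<j}|\gamma_{ij}|\sqrt{\rho_i\rho_j}$, with correlation coefficients $\gamma_{ij}$. Its derivation takes $dQ/dP$ to be $\prod_kw_k$, whereas the true ratio also contains a quotient of copula densities. A formula of the proposed shape does hold for relative entropy, with the precision matrix in place of the correlations.

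**Proposition 2.** Under Assumptions 1 and 2, let $Q\in\mathcal U$ and $\kappa_k=\mathrm{KL}(Q_k\|P_k)$. Then
$$
\mathrm{KL}(Q\|P)\le\sum_k\Theta_{kk}\kappa_k+2\sum_{i<j}|\Theta_{ij}|\sqrt{\kappa_i\kappa_j}.
$$

A relative entropy bound alone turns nominal risk $\delta$ into worst-case risk of order $1/\log(1/\delta)$. Polynomial guarantees require the stronger result below.

## 3 Sharp Correlation-Aware Worst-Case Risk

**Theorem 1 (Hypercontractivity of modality-wise shifts).** Let Assumptions 1 and 2 hold.

(a) For $0<\theta<1/(s\Gamma)$ there is a constant $C$, depending only on $p$, $\theta$ and $\Gamma$, such that
$$
\Big\|\frac{dQ}{dP}\Big\|_{L^{1/(1-\theta)}(P)}\le e^{CB}\qquad\text{for all }Q\in\mathcal U.
$$
Consequently $r(\ell)\le e^{CB}(\mathbb E_P\ell)^\theta$ for every $\ell:\mathbb R^K\to[0,1]$.

(b) For $\theta>1/(s\Gamma)$ and any positive budgets, $Q(A)/P(A)^\theta$ is unbounded over $Q\in\mathcal U$ and axis-parallel boxes $A$.

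The budgets add up in the prefactor, and the correlation matrix alone sets the exponent. The number of modalities has no further cost. The theorem also covers noisy labels: taking $\ell$ to be the conditional excess loss over the Bayes predictor transfers any nominal excess-risk bound to all of $\mathcal U$.

The main difficulty is to keep the sharp exponent as $K$ grows. A rare event can then involve an unknown subset of the coordinates, and a union bound over subsets loses a factor exponential in $K$. We instead reveal the data gradually and charge each coordinate at the time its involvement becomes apparent.

We turn to classification with a class $\mathcal H$ of VC dimension $d\ge1$, under the usual measurability conventions. Write $r(h)$ for the worst-case error of $h$ and $\widehat{\mathrm{err}}(h)$ for its error on $N$ independent nominal examples. Define
$$
\mathfrak M_N(\mathcal H)=\inf_{\hat h}\ \sup_{P,\ h^*\in\mathcal H}\mathbb E\,r(\hat h),
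$$
where $P$ ranges over laws with the given copula and the labels are $h^*(Z)$.

**Theorem 2 (Generalization upper bound).** Take $\theta$ and $C$ as in Theorem 1(a), and let $N\ge d$. For any label distribution, with probability at least $1-e^{-t}$, every $h\in\mathcal H$ satisfies
$$
r(h)\le e^{CB}\Big(2\,\widehat{\mathrm{err}}(h)+C_0\frac{d\log(eN/d)+t}{N}\Big)^\theta,
$$
where $C_0$ is absolute. Moreover, $\mathfrak M_N(\mathcal H)\le e^{CB}(d/(N+1))^\theta$. This is attained by a learner that knows neither $\Sigma$ nor the budgets.

For the converse, let $\mathcal H_d$ consist of the indicators of unions of the cells $[j-1,j)\times[0,1)^{K-1}$, $1\le j\le d$. This is a late-fusion class of VC dimension $d$: it quantizes each modality separately and then applies a lookup table.

**Theorem 3 (Risk lower bound).** Let Assumptions 1 and 2 hold.

(a) For $\theta>1/(s\Gamma)$ and $N/d$ sufficiently large, $\mathfrak M_N(\mathcal H_d)\ge\frac14(d/(2N))^\theta$.

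(b) If $N\le\frac d2e^{(s-1)B/\Gamma}$, then $\mathfrak M_N(\mathcal H_d)\ge\frac14$.

Let $N_d(\varepsilon)$ be the least $N$ for which every class of VC dimension $d$ has $\mathfrak M_N\le\varepsilon$. For fixed $\Sigma$ and budgets, the two theorems give
$$
N_d(\varepsilon)=d\,\varepsilon^{-s\Gamma+o(1)}\qquad(\varepsilon\to0),\tag{2}
$$
uniformly in $d$. For fixed $\varepsilon<1/4$ and bounded $\Gamma$, they also give $N_d(\varepsilon)=d\,e^{\Theta(B)}$ as $B\to\infty$, uniformly in $K$.

The exponent can be found for other copulas too. Transform each marginal to the Laplace density $e^{-|x|}/2$, and write $c(x)$ for the copula density in these coordinates. We say that the copula has *regular tails* if, for every $\eta>0$,
$$
|\log c(x)+\varphi(x)|\le\eta|x|_1+C_\eta\qquad\text{for all }x.
$$
Here $\varphi$ is continuous and positively homogeneous of degree one, and $\Lambda(x)=|x|_1+\varphi(x)$ is positive for $x\ne0$. The function $\Lambda$ is the gauge function of extreme value theory [11].

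**Theorem 4 (General dependence).** For a copula with regular tails, (2) holds with
$$
\Gamma=\sup_{x\ne0}\ \sup_{z\in[0,x]}\frac{|x|_1+\varphi(z)}{|x|_1+\varphi(x)},\tag{3}
$$
where $[0,x]$ is the box with opposite corners $0$ and $x$. For Gaussian copulas, (3) equals (1). For a Student copula with $\nu$ degrees of freedom and any nonsingular correlation matrix, $\Gamma=K+(K-1)/\nu$.

Thus even uncorrelated modalities can suffer a curse of dimensionality if their extremes occur together.

## 4 Numerical illustration

For two modalities with a Gaussian copula of correlation $\gamma$, formula (1) gives
$$
\Gamma=\frac{2-\gamma^2+|\gamma|\sqrt{4-3\gamma^2}}{2(1-\gamma^2)}.\tag{4}
$$
The table evaluates the closed forms for $\chi^2$ budgets. No simulation is involved.

| Ambiguity set | $\Gamma$ | Exponent of $1/\varepsilon$ in the sample size |
|---|---|---|
| Joint $\chi^2$ ball [4] | n/a | 2 |
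| Gaussian copula, $\gamma=0$ | 1 | 2 |
| Gaussian copula, $\gamma=0.3$ | 1.37 | 2.74 |
| Gaussian copula, $\gamma=0.5$ | 1.77 | 3.54 |
| Gaussian copula, $\gamma=0.9$ | 6.10 | 12.20 |
| Student copula, $\nu=4$, $K=4$ | 4.75 | 9.50 |

## 5 Conclusion

We determined the exponent of robust learning under modality-wise shift with a shared copula. For Gaussian dependence, the optimal exponent comes with a constant free of the number of modalities. Our constant is not optimized, and we make no claim at the endpoint $\theta=1/(s\Gamma)$. The matching lower bounds concern noiseless labels. Sharp rates under label noise and vector-valued embeddings remain open.

## A Proof of the Dimension-Free Inequality

### A.1 Preliminaries

We use three known inequalities.

- **(DV), Donsker–Varadhan.** $\mathbb E_RF\le\mathrm{KL}(R\|P)+\log\mathbb E_Pe^F$.
- **(T), Talagrand [12].** If $y\sim N(0,1)$ and $T$ is nondecreasing, then $\mathbb E(T(y)-y)^2\le2\,\mathrm{KL}(\mathrm{law}(T(y))\|N(0,1))$.
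- **(BL), entropic Brascamp–Lieb [13, 14].** Let $\mu$ be standard Gaussian, and let $\Pi_j$ be orthogonal projections with $\sum_jc_j\Pi_j\preceq I$ and $c_j\ge0$. Then $\sum_jc_j\mathrm{KL}(\Pi_jR\|\Pi_j\mu)\le\mathrm{KL}(R\|\mu)$ for every law $R$. This follows from the usual case $\sum_jc_j\Pi_j=I$ by adding the spectral decomposition of the deficit.

The gradual observation below is a discrete version of the Föllmer process, used for functional inequalities by Lehec [14] and closely related to Eldan's stochastic localization. The querying rule adapts the heavy-query device of Impagliazzo and Rudich, as developed in [15].

In this appendix $C$ depends only on $p$ and $\Gamma$, and subscripts record further dependence. Write $A[v]=v^\top Av$, let $\circ$ denote the coordinatewise product, and put $M=\Theta-I$. Definition (1) says that
$$
|v|^2+M[v_S]\le\Gamma\,\Theta[v]\qquad\text{for all }v,S.\tag{5}
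$$

**Matrix bounds.** Taking $S=\emptyset$ gives $1\le\lambda_{\max}(\Sigma)\le\Gamma$. The numerator of (1) is at most $|v|^2/\lambda_{\min}(\Sigma)$, which gives the upper bound on $\Gamma$ in Section 2.1.

Taking $S=\{k\}$ and $v$ the $k$th column of $\Sigma$ in (1) gives $\Theta_{kk}\le\Gamma$. Since $\Theta[v_S]\le\Gamma\Theta[v]$, changing signs of coordinates changes $\Theta[v]$ by a factor of at most $4\Gamma$. Averaging over random signs yields $\Theta[v]\le4\Gamma\sum_k\Theta_{kk}v_k^2\le4\Gamma^2|v|^2$. Hence $\Sigma$, $\Theta$ and $M$ have operator norm at most $C$.

**Normal form.** Let $\Phi$ be the standard normal distribution function. Quantile transformations of the coordinates preserve the copula and all divergences, so we may take $P=N(0,\Sigma)$. Then $Q\in\mathcal U$ is the law of $T(y)=(T_k(y_k))_k$, where $y\sim P$ and $T_k$ is the quantile function of $Q_k$ composed with $\Phi$.

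The density of $Q$ with respect to $\bigotimes_kQ_k$ at $T(y)$ equals the density of $P$ with respect to $\bigotimes_kP_k$ at $y$. The latter is proportional to $e^{-M[y]/2}$. Put $\Delta=T(y)-y$, $\xi=My$ and $L_k=\log w_k(T_k(y_k))$. Then
$$
L(y):=\log\frac{dQ}{dP}(T(y))=\sum_kL_k+\Psi(\Delta),\qquad\Psi(x):=\langle x,\xi\rangle+\tfrac12M[x].\tag{6}
$$
We have $\mathbb E_Pe^{(p-1)L_k}\le e^{b_k}$ and $\mathbb E_Pe^{-L_k}\le1$. Since $1/(p-1)=s-1$, Jensen's inequality and (T) give $\mathbb E_P\Delta_k^2\le2(s-1)b_k$. In particular $L$ is integrable.

Under $P$,
$$
\mathrm{Cov}(y_k,\xi_k)=(I-\Sigma)_{kk}=0,\qquad\mathrm{Var}(\xi_k)=(\Theta-2I+\Sigma)_{kk}=M_{kk}.
$$
So $M_{kk}\ge0$, and $\xi_k$ is independent of $y_k$.

**Lemma 1 (Splitting entropy).** For a law $R$ of $y$, let $H$, $H_k$ and $H_k'$ be the relative entropies of $y$, $y_k$ and $(y_k,\xi_k)$ with respect to their laws under $P$. Then
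$$
\sum_kH_k\le\Gamma H,\qquad\sum_kM_{kk}H_k'\le CH.
$$

*Proof.* Write $y=\Sigma^{1/2}g$, so that $y_k=\langle a_k,g\rangle$ and $\xi_k=\langle a_k',g\rangle$. Here $|a_k|=1$, $a_k\perp a_k'$ and $|a_k'|^2=M_{kk}$. Since $\sum_ka_ka_k^\top=\Sigma\preceq\Gamma I$, (BL) gives the first claim. If $\Pi_k$ projects onto the span of $a_k$ and $a_k'$, then
$$
\sum_kM_{kk}\Pi_k=\sum_kM_{kk}a_ka_k^\top+\Sigma^{1/2}M^2\Sigma^{1/2}\preceq CI,
$$
and (BL) gives the second. ∎

For $t\in[0,1]$ define
$$
\mathcal I(t)=\big[\sqrt t,\ \sqrt{t+s(1-t)}\big].
$$
These intervals contain $1$ and shrink as $t$ increases. Every point of $\mathcal I(t)$ is within $s(1-t)$ of $1$.

Define $\tau_k\ge0$ by $e^{-\tau_k^2/2}=\min(\rho_k,1)$, and note that this number is at most $2b_k$. Let $I_k(x)=\{x\}$ if $|x|\le\tau_k$, and $I_k(x)=x\,\mathcal I(\tau_k^2/x^2)$ otherwise.

**Lemma 2 (Range of a shift).** For all real $x$, $\mathrm{dist}(T_k(x),I_k(x))\le C(1+\sqrt{b_k})$.

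*Proof.* Drop the index $k$, and by symmetry take $x\ge0$. Then $I(x)=[\min(x,\tau),\psi(x)]$, where
$$
\psi(x)=\sqrt{x^2+(s-1)(x^2-\tau^2)_+}
$$
is $s$-Lipschitz. Put $z=T(x)$. The half-line $(z,\infty)$ has shifted mass $q=\Phi(-x)$ and nominal mass $\pi=\Phi(-z)$.

The function $f(u)=u^p-1-p(u-1)$ is convex and nonnegative, so Jensen's inequality gives $\pi f(q/\pi)\le\rho$. Also $f(u)\ge u^p/C$ for $u\ge2$, and $f(u)\ge1/C$ for $u\le1/2$. Therefore
$$
C^{-1}\min(q,\ q^s\rho^{1-s})\le\pi\le C\max(q,\rho).
$$
Let $\sigma(u)=\sqrt{-2\log\Phi(-u)}$. The standard Gaussian tail bounds give $|\sigma(u)-u_+|\le C$ for all $u$. Taking logarithms above and using $2\log\rho\le2b-\tau^2$, we get
$$
\min(\sigma(x),\tau)^2-C\le\sigma(z)^2\le\psi(\sigma(x))^2+C(1+b).
$$
Thus $\min(x,\tau)-C\le z_+\le\psi(x)+C(1+\sqrt b)$.

If $z<0$, Hölder's inequality on $(-\infty,z]$ gives $\frac12\le e^{b/p}\Phi(z)^{1/s}$. Hence $|z|\le C(1+\sqrt b)$ in that case, which completes the proof. ∎

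Put
$$
\Omega=(s\Gamma-1)\Theta-(s-1)I.
$$
This matrix is positive semidefinite, because $I\preceq\Gamma\Theta$ and $(s-1)\Gamma\le s\Gamma-1$.

**Lemma 3 (Cost of a multiplier).** If $t\in[0,1]$ and $e\in\mathcal I(t)^K$, then $M[e\circ v]-M[v]\le(1-t)\,\Omega[v]$ for all $v$.

*Proof.* Since $M_{kk}\ge0$, the left side is convex in each $e_k$ separately. We may therefore take $e$ to be a vertex. Then $e\circ v=\alpha v+\beta v_S$ for some $S$, where $\alpha=\sqrt t$, $\beta\ge0$ and $\beta(2\alpha+\beta)=s(1-t)$. Expanding gives
$$
M[e\circ v]=\alpha(\alpha+\beta)M[v]+\beta(\alpha+\beta)M[v_S]-\alpha\beta M[v_{S^c}].
$$
Let $F=\Gamma\Theta[v]-|v|^2$. By (5), $M[v_S]\le F$. Using $I\preceq\Gamma\Theta$ twice,
$$
-M[v_{S^c}]\le(1-1/\Gamma)|v|^2\le(\Gamma-1)\Theta[v]=F-M[v].
$$
Hence $M[e\circ v]\le tM[v]+s(1-t)F$. Finally, $sF-M[v]=\Omega[v]$. ∎

### A.2 Proof of Theorem 1(a)

Let $y\sim R$, where $R$ has a bounded density with respect to $P$, and use the notation of Lemma 1. Unmarked expectations refer to $R$ and to the auxiliary randomness introduced below. We will show that for every $\kappa>0$,
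$$
\mathbb EL\le(s\Gamma-1+\kappa)H+C_\kappa(B+1).\tag{7}
$$
By (DV), the first term of (6) satisfies
$$
\sum_k\mathbb EL_k\le(s-1)\Big(\sum_kH_k+B\Big).\tag{8}
$$
It remains to bound $\mathbb E\Psi(\Delta)$.

**Step 1: Removing small displacements.** Move $T_k(y_k)$ to the nearest point of $I_k(y_k)$, subtract $y_k$, and round toward zero. Call the resulting integer $D_k$. Put
$$
\zeta=\Delta-D,\qquad J=\{k:|y_k|>\tau_k\},\qquad G_k=(y_k^2-\tau_k^2)_+.
$$
Since $y_k\in I_k(y_k)$, Lemma 2 gives $|\zeta_k|\le\min(|\Delta_k|,\,C(1+\sqrt{b_k}))$. The vector $D$ vanishes outside $J$. For $k\in J$ and $t=\tau_k^2/y_k^2$,
$$
1+D_k/y_k\in\mathcal I(t),\qquad D_k^2\le s^2(1-t)G_k.\tag{9}
$$

Gaussian integration gives
$$
P(k\in J)\le e^{-\tau_k^2/2}\le2b_k,\qquad\mathbb E_Pe^{G_k/4}\le1+\sqrt2e^{-\tau_k^2/2}\le1+3b_k.
$$
By (DV), Lemma 1 and (9),
$$
\mathbb E|D|^2+\sum_k\mathbb EG_k\le C(H+B).\tag{10}
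$$

Let $m=\mathbb E|J|+\mathbb E|\zeta|^2$. If $b_k>1$, then $\zeta_k^2\le Cb_k$. If $b_k\le1$, then $\zeta_k$ is bounded and $\mathbb E_P\zeta_k^2\le Cb_k$, so $\mathbb E_Pe^{\lambda\zeta_k^2}\le1+C_\lambda b_k$ for every $\lambda>0$. The same exponential bound holds for $\mathbf 1_{k\in J}$. Applying (DV) with large $\lambda$, and then Lemma 1, gives
$$
m\le\eta H+C_\eta B\qquad\text{for every }\eta>0.\tag{11}
$$

Fix $\epsilon,\delta\in(0,1/4)$ with $1/\epsilon$ an integer, and set
$$
\mathcal E=H+B+(m+1)/\delta^2.
$$
Then $m+1\le\delta^2\mathcal E$. By (11), $\mathcal E\le2H+C_\delta(B+1)$.

We need two bounds on $\xi$. Coordinates with $M_{kk}=0$ have $\xi_k=0$ and can be ignored. A law with mean $\mu$ has relative entropy at least $\mu^2/(2M_{kk})$ with respect to $N(0,M_{kk})$. The chain rule therefore gives $\mathbb E(\mathbb E[\xi_k\mid y_k])^2\le2M_{kk}H_k'$. Also, (DV) applied to $\xi_k^2\mathbf 1_{k\in J}/(4M_{kk})$ gives $\mathbb E\xi_k^2\mathbf 1_{k\in J}\le4M_{kk}(H_k'+b_k)$. By Lemma 1,
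$$
\sum_k\mathbb E(\mathbb E[\xi_k\mid y_k])^2+\mathbb E|\xi_J|^2\le C\mathcal E.\tag{12}
$$
Each $\zeta_k$ is a function of $y_k$, and $\mathbb E|\zeta|^2\le\delta^2\mathcal E$. Cauchy–Schwarz with (10) and (12) now yields
$$
\mathbb E\Psi(\Delta)\le\mathbb E\Psi(D)+C\delta\mathcal E.\tag{13}
$$

**Step 2: Revealing the data gradually.** Let $n=\epsilon^{-2}-\epsilon^{-1}$. Put $t_i=i\epsilon^2$ for $0\le i\le n$, so that $t_n=1-\epsilon$. Put also $t_{n+1}=1$ and $t_{-1}=0$.

Let $\beta_i$ be the value at time $t_i$ of a Brownian bridge with covariance $(\min(t,t')-tt')\Sigma$, independent of $y$. Define
$$
Y_i=t_iy+\beta_i,\qquad W_i=Y_{i+1}-Y_i.
$$
If $y$ had law $P$, the increments $W_0,\dots,W_n$ would be independent with laws $\gamma_i=N(0,(t_{i+1}-t_i)\Sigma)$. Their actual joint law has relative entropy $H$ with respect to $\bigotimes_i\gamma_i$, since $W$ is an invertible linear image of $(y,\beta_1,\dots,\beta_n)$.

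An observer who knows $R$ proceeds in stages $i=1,\dots,n$. At stage $i$ it first sees $Y_i$. Then, as long as some unqueried $k$ has conditional probability greater than $\delta$ of belonging to $J$, it queries the least such $k$. The answer is the integer $D_k$ if $k\in J$, and a blank symbol otherwise. Conditional probabilities are updated after each answer.

Let $\mathcal F_i$ be the observer's information after stage $i$, with $\mathcal F_0$ trivial. Let $J_i$ be the members of $J$ queried during stage $i$, and let $U_i$ be the members of $J$ still unqueried afterward. Then $J_i$ and $D_{J_i}$ are $\mathcal F_i$-measurable, and the stopping rule gives
$$
\Pr(k\in U_i\mid\mathcal F_i)\le\delta\qquad(1\le i\le n).\tag{14}
$$

Each query finds a member of $J$ with conditional probability greater than $\delta$. The expected number of queries is therefore at most $m/\delta$.

Let $\mathcal A$ be the full list of answers, without the queried indices. It has a prefix code using at most $C(1+|D_k|)$ bits per answer, plus an end marker. Since $\mathbb E|D|_1\le(\mathbb E|J|\cdot\mathbb E|D|^2)^{1/2}$, its Shannon entropy is at most
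$$
C(1+m/\delta+\mathbb E|D|_1)\le C\delta\mathcal E.
$$
The first $i$ stages can be replayed from $Y_1,\dots,Y_i$ and $\mathcal A$. Thus $\mathcal F_i\subseteq\sigma(W_0,\dots,W_{i-1},\mathcal A)$.

Let $\nu_i$ be the conditional law of $W_i$ given $\mathcal F_i$. Convexity and the chain rule for relative entropy give
$$
\sum_{i=0}^n\mathbb E\,\mathrm{KL}(\nu_i\|\gamma_i)\le H+I(W;\mathcal A)\le H+C\delta\mathcal E,\tag{15}
$$
where $I(\cdot\,;\cdot)$ is mutual information. Conversely, $\mathcal F_i$ contains the earlier increments, and $y_k=\sum_iW_{i,k}$. So the $k$th marginals satisfy
$$
H_k\le\sum_{i=0}^n\mathbb E\,\mathrm{KL}(\nu_{i,k}\|\gamma_{i,k}).\tag{16}
$$

**Step 3: The entropy budget.** For $1\le i\le n$ put
$$
u_i=\mathbb E\Big[y-\frac{\beta_i}{1-t_i}\ \Big|\ \mathcal F_i\Big],\qquad v_i=u_i-u_{i-1},\qquad u_0=0.
$$
The sequence $\beta_i/(1-t_i)$ is a martingale for the larger filtration $\sigma(y,\beta_1,\dots,\beta_i)$. Hence $(u_i)_{i\ge1}$ is a martingale, and $\nu_i$ has mean $(t_{i+1}-t_i)u_i$ for $1\le i\le n$.

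Consider any law $\nu$ with mean $hu$, where $h>0$. Let $\nu^\circ$ be its centered version, and let $\gamma=N(0,h\Sigma)$. Writing $\nu_{(k)}$ for marginals, we have
$$
\mathrm{KL}(\nu\|\gamma)=\tfrac h2\Theta[u]+\mathrm{KL}(\nu^\circ\|\gamma),\qquad
\mathrm{KL}(\nu_{(k)}\|\gamma_{(k)})=\tfrac h2u_k^2+\mathrm{KL}(\nu^\circ_{(k)}\|\gamma_{(k)}).
$$
Apply Lemma 1 to $\nu^\circ$ after rescaling, and use $(s-1)\Gamma\le s\Gamma-1$. This gives
$$
(s-1)\sum_k\mathrm{KL}(\nu_{(k)}\|\gamma_{(k)})+\tfrac h2\Omega[u]\le(s\Gamma-1)\mathrm{KL}(\nu\|\gamma).
$$
Use this for each $\nu_i$, dropping the nonnegative $\Omega$ term when $i=0$. Orthogonality of martingale increments gives $\mathbb E\Omega[u_i]=\sum_{j\le i}\mathbb E\Omega[v_j]$. Summing over $i$ with (15) and (16), we obtain
$$
(s-1)\sum_kH_k+\frac12\sum_{i=1}^n(1-t_i)\,\mathbb E\Omega[v_i]\le(s\Gamma-1)H+C\delta\mathcal E.\tag{17}
$$
The first identity above and (15) also give $\mathbb E|u_i|^2\le C_\epsilon\mathcal E$.

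**Step 4: Negligible terms.** Call a random vector $V$ *controlled* if $\mathbb E|V|^2\le C_\epsilon\mathcal E$, and *negligible* if $\mathbb E|V|^2\le C_\epsilon\delta\mathcal E$. The expected inner product of a controlled vector and a negligible vector has absolute value at most $C_\epsilon\sqrt\delta\,\mathcal E$. The vectors $D_{J_i}$, $u_i$ and $v_i$ are controlled, as are their images under $M$. We record four facts for $1\le i\le n$.

(i) If $V$ is controlled and $\mathcal F_i$-measurable, then $V_{U_i}$ is negligible. This follows from (14).

(ii) The vectors $(\beta_i)_J$ and $(M\beta_i)_J$ are negligible. Indeed, $\beta_i$ and $M\beta_i$ are independent of $J$, their coordinates have bounded second moments, and $\mathbb E|J|\le\delta^2\mathcal E$.

(iii) The vector $(y-u_i)_{J_i}$ is negligible. Substituting $y=(Y_i-\beta_i)/t_i$ gives
$$
y-u_i=-\frac{\beta_i}{t_i}+\frac{\mathbb E[\beta_i\mid\mathcal F_i]}{t_i(1-t_i)}.
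$$
Since $J_i\subseteq J$ is $\mathcal F_i$-measurable, the claim follows from conditional Jensen and (ii).

(iv) Let $U_i^*=\{k\in U_i:\tau_k^2<t_{i-1}y_k^2\}$. Then $y_{U_i^*}$ and $D_{U_i^*}$ are negligible. To see this, put $X_k=Y_{i,k}/\sqrt{t_i}$. For $k\in U_i^*$,
$$
X_k^2-\tau_k^2\ge\epsilon^2y_k^2-2|y_k\beta_{i,k}|\ge\tfrac12\epsilon^2y_k^2-2\epsilon^{-2}\beta_{i,k}^2.
$$
Thus $y_k^2\le C_\epsilon\big((X_k^2-\tau_k^2)_++\beta_{i,k}^2\big)$. By data processing, $X_k$ has relative entropy at most $H_k$ with respect to $N(0,1)$. The argument for (10) therefore gives $\sum_k\mathbb E(X_k^2-\tau_k^2)_+\le C\mathcal E$. As $X_k$ is $\mathcal F_i$-measurable, (14) and (ii) prove the claim for $y$. The claim for $D$ follows from $|D_k|\le s|y_k|$.

**Step 5: Charging each coordinate to its stage.** Decompose $D=D_{U_n}+\sum_{i=1}^nD_{J_i}$.

On $U_n\setminus U_n^*$ we have $\tau_k^2/y_k^2\ge t_{n-1}\ge1-2\epsilon$. By (9), (10) and (iv),
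$$
\mathbb E|D_{U_n}|^2\le(C\epsilon+C_\epsilon\delta)\mathcal E.
$$
By (10) and (12), deleting $D_{U_n}$ changes $\mathbb E\Psi(D)$ by at most $(C\sqrt\epsilon+C_\epsilon\sqrt\delta)\mathcal E$.

In the rest of this step, $\approx$ denotes equality up to $C_\epsilon\sqrt\delta\,\mathcal E$. For $i\ge2$ we have $J_i\subseteq U_{i-1}$. Hence (i) gives $\mathbb E\langle D_{J_i},MD_{J_j}\rangle\approx0$ for $j<i$. Also, since $D_{J_i}$ is $\mathcal F_i$-measurable, (ii) and then (i) give
$$
\mathbb E\langle D_{J_i},My\rangle\approx\mathbb E\langle D_{J_i},Mu_i\rangle\approx\mathbb E\langle D_{J_i},Mv_i\rangle.
$$
The number of stages depends only on $\epsilon$, so
$$
\mathbb E\Psi\Big(\sum_iD_{J_i}\Big)\approx\frac12\sum_{i=1}^n\mathbb E\big(M[v_i+D_{J_i}]-M[v_i]\big).\tag{18}
$$

Fix $i$, and set $U_0^*=\emptyset$. Put $e_k=1+D_k/y_k$ for $k\in J_i\setminus U_{i-1}^*$, and $e_k=1$ otherwise. In the first case $\tau_k^2/y_k^2\ge t_{i-2}$. By (9), therefore, $e\in\mathcal I(t_{i-2})^K$. The difference
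$$
v_i+D_{J_i}-e\circ v_i=D_{J_i\cap U_{i-1}^*}+(e-\mathbf 1)\circ(y-u_i+u_{i-1})
$$
is negligible by (iv), (iii) and (i). We may thus replace $v_i+D_{J_i}$ by $e\circ v_i$ in (18) and apply Lemma 3.

Since $1-t_i\ge\epsilon$, we have $1-t_{i-2}\le(1+2\epsilon)(1-t_i)$. Together with (13), this gives
$$
\mathbb E\Psi(\Delta)\le\frac{1+2\epsilon}2\sum_{i=1}^n(1-t_i)\,\mathbb E\Omega[v_i]+(C\sqrt\epsilon+C_\epsilon\sqrt\delta)\mathcal E.
$$
Adding (8) and using (17),
$$
\mathbb EL\le(s\Gamma-1)H+(s-1)B+(C\sqrt\epsilon+C_\epsilon\sqrt\delta)\mathcal E.
$$
Recall that $\mathcal E\le2H+C_\delta(B+1)$. Choosing first $\epsilon$ and then $\delta$ small proves (7).

**Step 6: Duality and tensorization.** Let $a=\theta/(1-\theta)$. The condition $\theta<1/(s\Gamma)$ says that $\kappa=1/a-(s\Gamma-1)$ is positive. For $j\ge1$, apply (7) to the law $R$ with density proportional to $e^{a\min(L,j)}$. Then
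$$
\log\mathbb E_Pe^{a\min(L,j)}=a\,\mathbb E_R\min(L,j)-H\le C_\theta(B+1).
$$
Letting $j\to\infty$ gives
$$
\log\mathbb E_P(dQ/dP)^{1+a}=\log\mathbb E_Pe^{aL}\le C_\theta(B+1).
$$
Now apply this bound to $j$ independent copies of $P$ and $Q$. The index (1) is unchanged, while $B$ and the left side are multiplied by $j$. Dividing by $j$ and letting $j\to\infty$ removes the additive constant.

Since $1+a=1/(1-\theta)$, this is the stated norm bound. Hölder's inequality and $\ell^{1/\theta}\le\ell$ give the risk bound. ∎

## B Remaining Technical Proofs

**Lemma 4 (Exponent for regular tails).** Fix a copula with regular tails and positive budgets, and define $\Gamma$ by (3).

(a) If $0<\theta<1/(s\Gamma)$, there is $C'<\infty$ such that $Q(A)\le C'P(A)^\theta$ for all $Q\in\mathcal U$ and measurable $A$.

(b) If $\theta>1/(s\Gamma)$, then for every sufficiently small $\delta$ there are $Q\in\mathcal U$ and a box $A$ with $P(A)\le\delta$ and $Q(A)\ge\delta^\theta$.

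*Proof.* Work with Laplace marginals. Constants in this proof may depend on the copula, the budgets, $p$ and $\theta$. The choice $z=x$ and compactness give $1\le\Gamma<\infty$.

(a) Define $T$, $L$ and $L_k$ as in Appendix A, now with Laplace marginals. Then
$$
L=\sum_kL_k+\log c(y)-\log c(T(y)).
$$
For $y_k\ge0$, Hölder's inequality on the two half-lines ending at $T_k(y_k)$ gives $-C\le T_k(y_k)\le sy_k+C$. The case $y_k<0$ is symmetric. Thus $T(y)$ lies within bounded distance of the box $[0,sy]$. By (3) and the continuity and homogeneity of $\varphi$,
$$
L\le\sum_kL_k+(s\Gamma-1)\Lambda(y)-(s-1)|y|_1+o(|y|_1)+C,
$$
uniformly in $Q$.

Let $a=\theta/(1-\theta)$, so that $a(s-1)\le a(s\Gamma-1)<1$. The budget gives $\int_j^{j+1}e^{(p-1)L_k}dy_k\le Ce^{|j|}$. By Jensen's inequality, $\int_j^{j+1}e^{aL_k}dy_k\le Ce^{a(s-1)|j|}$. The unit cube at $j\in\mathbb Z^K$ therefore contributes at most
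$$
C\exp\big(-(1-a(s\Gamma-1))\Lambda(j)+o(|j|_1)\big)
$$
to $\mathbb E_Pe^{aL}$. These terms are summable. Hölder's inequality finishes the proof as in Step 6.

(b) By continuity, choose $x$ and $z$ with $x_k\ne0$ and $0<z_k/x_k<1$ for all $k$, such that
$$
\Lambda(x)<\theta s\,(|x|_1+\varphi(z)).\tag{19}
$$
Reflecting coordinates, assume that all $x_k>0$.

For large $\lambda$, put $q_k=e^{-\lambda x_k}/2$. Let $A_k$ be the interval with left endpoint $s\lambda z_k$ and nominal mass $\lambda q_k^s$. It exists and its length tends to zero, because $z_k<x_k$. Define
$$
Q_k=(1-q_k)\,P_k\big(\cdot\mid(-\infty,s\lambda z_k)\big)+q_k\,P_k(\cdot\mid A_k).
$$
Since $s(p-1)=p$, we have $\mathbb E_{P_k}w_k^p=1+o(1)+\lambda^{1-p}\to1$. Joining these marginals with the given copula thus produces $Q\in\mathcal U$ for large $\lambda$.

Let $A=\prod_kA_k$. Each $A_k$ carries the top $q_k$ of the mass of $Q_k$. Hence
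$$
Q(A)=P(y_k\ge\lambda x_k\text{ for all }k)\ge e^{-\lambda\Lambda(x)-o(\lambda)},
$$
where the inequality uses the unit cube at $\lambda x$. On $A$ the copula density is $e^{-s\lambda\varphi(z)+o(\lambda)}$, so
$$
P(A)=e^{-s\lambda(|x|_1+\varphi(z))+o(\lambda)}.
$$
Choose $\lambda$ with $s\lambda(|x|_1+\varphi(z))=(1+\eta)\log(1/\delta)$. For a small fixed $\eta>0$, (19) gives the claim. ∎

**The Gaussian index.** If $x_k$ is a Laplace coordinate, the corresponding normal coordinate is $v_k+O(1)$, where $v_k=\mathrm{sign}(x_k)\sqrt{2|x_k|}$. So the Gaussian copula has regular tails, with
$$
\varphi(x)=\tfrac12M[v],\qquad|x|_1=\tfrac12|v|^2,\qquad\Lambda(x)=\tfrac12\Theta[v].
$$
Formula (3) becomes the supremum of $(|v|^2+M[e\circ v])/\Theta[v]$ over $v\ne0$ and $e\in[0,1]^K$. Separate convexity reduces $e$ to the vertices, which gives (1).

For $K=2$, the maximum in (1) is attained when $S$ is a singleton. It is the top eigenvalue of $\Sigma\,\mathrm{diag}((1-\gamma^2)^{-1},1)$. This matrix has determinant $1$ and trace $1+(1-\gamma^2)^{-1}$, which gives (4).

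**The Student index.** In Student coordinates $y$, the copula density is within constant factors of
$$
(1+|y|_\infty)^{-(\nu+K)}\prod_k(1+|y_k|)^{\nu+1}.
$$
Also $1+|y_k|$ is within constant factors of $e^{|x_k|/\nu}$. The tails are therefore regular, with
$$
\varphi(x)=\frac{(\nu+K)|x|_\infty-(\nu+1)|x|_1}{\nu}.
$$
It follows that $\Lambda(x)\ge|x|_\infty$ and $\varphi(z)\le(K-1)|z|_\infty/\nu$. So (3) is at most $K+(K-1)/\nu$. Equality holds at $x=(1,\dots,1)$ and $z=(1,0,\dots,0)$.

*Proof of Theorem 1(b).* Apply Lemma 4(b) with an exponent strictly between $1/(s\Gamma)$ and $\theta$, and let $\delta\to0$. ∎

*Proof of Proposition 1.* A uniform bound on $\chi^2(Q\|P)$ would give $Q(A)\le C'P(A)^{1/2}$ by Cauchy–Schwarz. Since $\Gamma\ge\lambda_{\max}(\Sigma)>1$, this contradicts Theorem 1(b). ∎

*Proof of Proposition 2.* Under $P$, the variable $\xi_k$ is centered and independent of $y_k$. Thus $\mathbb E_P\langle\Delta,\xi\rangle=0$, and (6) gives
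$$
\mathrm{KL}(Q\|P)=\sum_k\kappa_k+\tfrac12\mathbb E_PM[\Delta].
$$
By (T) and Cauchy–Schwarz, $|\mathbb E_P\Delta_i\Delta_j|\le2\sqrt{\kappa_i\kappa_j}$. Substituting and using $M_{kk}=\Theta_{kk}-1\ge0$ proves the claim. ∎

*Proof of Theorem 2.* The relative deviation inequality for VC classes [16] shows that, with probability at least $1-e^{-t}$, every $h\in\mathcal H$ has nominal error at most
$$
2\,\widehat{\mathrm{err}}(h)+C_0\frac{d\log(eN/d)+t}{N}.
$$
Apply Theorem 1(a). In the realizable case, the one-inclusion predictor has expected nominal error at most $d/(N+1)$ [17]. Theorem 1(a) and concavity of $x^\theta$ give the bound on $\mathfrak M_N$. ∎

*Proof of Theorem 3.* Work with Laplace or normal marginals. Suppose that $Q\in\mathcal U$ and that $A$ is a bounded box with $0<P(A)\le d/(2N)$. Cut $A$ along the first coordinate into $d$ slices of equal nominal mass. Increasing homeomorphisms of the coordinates carry these slices onto the cells defining $\mathcal H_d$, up to null sets. They preserve the copula and the budgets.

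Label the cells independently and uniformly at random. Each cell is missed by the sample with probability at least $1-NP(A)/d\ge1/2$. On that event its label is independent of the data, so any learner errs on half of its $Q$-mass in expectation. Hence
$$
\mathfrak M_N(\mathcal H_d)\ge Q(A)/4.\tag{20}
$$
Lemma 4(b) with $\delta=d/(2N)$ gives part (a).

For part (b), let $A_k$ be a bounded interval of nominal mass $e^{-(s-1)b_k}$, and take $Q_k=P_k(\cdot\mid A_k)$. Then $\mathbb E_{P_k}w_k^p=e^{b_k}$, and $A=\prod_kA_k$ has $Q(A)=1$. Apply Lemma 1 to $R=P(\cdot\mid A)$. Here $H=\log(1/P(A))$, and $H_k\ge(s-1)b_k$ because the $k$th marginal of $R$ is supported in $A_k$. Therefore $P(A)\le e^{-(s-1)B/\Gamma}\le d/(2N)$, and (20) applies. ∎

*Proof of Theorem 4.* Lemma 4(a) and the one-inclusion predictor give $\mathfrak M_N(\mathcal H)\le C'(d/(N+1))^\theta$ for every $\theta<1/(s\Gamma)$. The argument for (20) does not use Gaussian dependence. With Lemma 4(b), it gives $\mathfrak M_N(\mathcal H_d)\ge\frac14(d/(2N))^\theta$ for every $\theta>1/(s\Gamma)$ and large $N/d$. Since $\mathfrak M_N$ is nonincreasing in $N$, these bounds yield (2). The Gaussian and Student indices were computed above. ∎
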